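# A Bootstrap Band for Doubly Censored Data Has Limiting Coverage Zero When Exact Observations Are Scarce

Claude

*Autonomous unpublished manuscript*

We determine the limiting coverage of the weighted bootstrap band that Wellner and Zhan attached to the nonparametric maximum likelihood estimator (NPMLE) from doubly censored data. We consider subjects who are watched only during a short window, and we assume that the failure time and the start of the window have continuous positive densities over the inspection range. For current status data, and on interior intervals also for windows yielding $o(n^{1/3}(\log n)^{2/3})$ exact observations, the weighted maximal error and its bootstrap version are each asymptotic to a constant times $(\log n)/n$. Neither constant depends on the underlying distributions. We find the first exactly and prove that the second is smaller, by between .4% and .9%. The coverage therefore tends to 0 at every nominal level, whereas widening the band by 1% makes it tend to 1.

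KEY WORDS: Bootstrap; Confidence band; Convex minorant; Current status data; Double censoring; Large deviations.

## 1. INTRODUCTION

This article asks how far the bootstrap confidence band of Wellner and Zhan (1997, sec. 6) can be extended. That band motivated their hybrid algorithm. It is centered at the NPMLE $F_n$ of a distribution function $F$, and its width at $t$ is inversely proportional to an estimate $K_n(t)$ of the probability that a failure at $t$ would be seen exactly. Its justification (Wellner and Zhan 1996) belongs to the root-$n$ theory for a fixed censoring distribution (Chang 1990; Gu and Zhang 1993). Its authors cautioned, without proof, that it was unlikely to work under interval censoring.

Later work does not settle the question. Abrevaya and Huang (2005) showed that the nonparametric bootstrap is inconsistent at a point for current status data. Kosorok (2008), Sen, Banerjee, and Woodroofe (2010), and Sen and Xu (2015) obtained related results. But pointwise inconsistency leaves open whether a band is conservative, and the same bootstrap does work for smooth functionals (Groeneboom and Hendrickx 2017).

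The closest result on uniform error is the Gumbel limit of Durot, Kulikov, and Lopuhaä (2012) for isotonic estimators, which uses a deterministic weight. The weight here is random and depends strongly on the error that it multiplies. For current status data, $K_n$ is essentially the gap between the cumulative sum diagram and its convex minorant, whose order of magnitude was studied by Durot and Lopuhaä (2014).

We show that the band does fail, but by a very small margin. Under smoothness and positivity conditions, the ratio of the bootstrap critical value to the required one converges to a universal constant between .991 and .996. For current status data this holds over the whole time axis. On interior intervals it also holds for doubly censored data with as many as $o(n^{1/3}(\log n)^{2/3})$ exact observations.

The proof reduces the doubly censored NPMLE to a convex minorant, and then reduces the two suprema to extremal problems. The second step adapts the functional law for Brownian increments of Révész (1979). The unknown parameters cancel by scaling, as they do in the pointwise pivots of Banerjee and Wellner (2001) and Deng, Han, and Zhang (2021). The main task is to separate the two extremal values.

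## 2. THE MODEL AND THE BOOTSTRAP BAND

Let $X\sim F$, and let $C$ be independent of $X$, with density $g$ vanishing outside $[\tau_0,\tau_1]\subset(0,\infty)$. A subject is watched during $(C,C+\varepsilon_n]$. We observe $n$ independent copies of

$$(W,\Delta)=\begin{cases}(X,1)&\text{if } C<X\le C+\varepsilon_n\\ (C+\varepsilon_n,2)&\text{if } X>C+\varepsilon_n\\ (C,3)&\text{if } X\le C.\end{cases}$$

Throughout, $h=(\log n/n)^{1/3}$, and we assume the following.

*Condition A.* The density $g$ is continuous and positive on $[\tau_0,\tau_1]$. The function $F$ has a continuous positive derivative on a neighborhood of this interval. Finally, $0\le\varepsilon_n=o(h^2)$.

The NPMLE $F_n$ is taken to be a right-continuous step function with jumps only at observed times. The weight of Wellner and Zhan (1997, eq. 26) is

$$K_n(t)=\frac1n\sum_{W_i\le t}\left\{\frac{1_{[\Delta_i=3]}}{F_n(W_i)}-\frac{1_{[\Delta_i=2]}}{1-F_n(W_i)}\right\},$$

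where a term with a zero indicator is 0. Let $F_n^*$ be the NPMLE from $n$ pairs drawn with replacement from the data. For an interval $J$, put

$$S_n=n\sup_J|K_n(F_n-F)|,\qquad S_n^*=n\sup_J|K_n(F_n^*-F_n)|.$$

Fix $0<\alpha<1$. Let $q_n$ be the $(1-\alpha)$ quantile of $S_n^*$ given the data, computed exactly or from any number of replications. The band is

$$F_n(t)\pm\frac{q_n}{n|K_n(t)|},\qquad t\in J,\tag{1}$$

and it covers $F$ exactly when $S_n\le q_n$. The original formula has no absolute value, which can only reduce coverage.

*Theorem 2.1.* Assume Condition A. Suppose that $J$ is a nondegenerate compact subinterval of $(\tau_0,\tau_1)$, or that $\varepsilon_n=0$ and $J$ is any interval containing such a subinterval. Then, in probability under the joint law of data and resample,

$$S_n/\log n\to\beta/3,\qquad S_n^*/\log n\to\beta^*/3.$$

The constants, defined in (6), are universal and satisfy

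$$.4293<\beta^*<.4311<.4328<\beta<.4330.$$

*Corollary 2.1.* Under the conditions of Theorem 2.1:

1. The coverage probability of (1) tends to 0 for every $\alpha$.
2. The ratio $q_n/S_n$ tends in probability to $\beta^*/\beta\in(.991,.996)$. With $1.01q_n$ in place of $q_n$, the coverage tends to 1.
3. With $a\log n$ in place of $q_n$, the coverage tends to 1 if $a>\beta/3=.1442\ldots$, and to 0 if $a<\beta/3$.

*Example 2.1: Current Status Data.* Let $\varepsilon_n=0$, let $X$ be exponential, and let $C$ be uniform on $[1/4,1]$. With the bootstrap supremum taken over $[0,1]$, as in the original proposal, the coverage tends to 0.

*Example 2.2: Short Windows.* If $\varepsilon_n>0$, then every failure time in $(\tau_0,\tau_1)$ can be seen exactly, and the expected number of exact observations is of order $n\varepsilon_n$. The corollary applies on interior intervals whenever this number is $o(n^{1/3}(\log n)^{2/3})$.

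## 3. THE NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATOR AND CONVEX MINORANTS

The statistics are invariant under increasing changes of time. From now on we therefore take $C$ uniform on $[0,1]$; the window then has length $O(\varepsilon_n)$. On this scale, write

$$f=F',\quad \sigma^2=F(1-F),\quad A(v)=\int_0^vF,\quad \Lambda(v)=\int_0^v\sigma^2.$$

Both $f$ and $\sigma^2$ are bounded away from 0 on $[0,1]$. A hat denotes the greatest convex minorant.

Consider either the sample or the resample. Let $W_{(1)}<\cdots<W_{(N)}$ be its distinct times, with multiplicities $M_k$ and types $\Delta_{(k)}$. Let $x_k$ be the value of its NPMLE at $W_{(k)}$, with $x_0=0$. Set $y_k=1$, $0$, or $1-x_{k-1}$ according as $\Delta_{(k)}=3$, $2$, or $1$.

Put $v_k=(M_1+\cdots+M_k)/n$. Let $V$ and $\Phi$ be the continuous functions on $[0,1]$ that vanish at 0 and have slopes $y_k$ and $x_k$ on $(v_{k-1},v_k)$. We write $V_n,\Phi_n$ for the sample and $V_n^*,\Phi_n^*$ for the resample.

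*Lemma 3.1.* The function $\Phi$ is a convex minorant of $V$ and agrees with $V$ at 0 and 1. There are $Q_0,\ldots,Q_N\ge0$ such that

$$n(V-\Phi)(v_k)=x_k(1-x_k)Q_k\tag{2}$$

and

$$n(V-\Phi)(v_{k-1})\,(x_k-x_{k-1})\le M_k1_{[\Delta_{(k)}=1]}.\tag{3}$$

For the sample, let $Q(t)=Q_k$, where $k$ is the number of observed times not exceeding $t$. Then $nK_n(t)=Q(t)-Q_0$ and $Q_0=O_p(1)$.

Thus $\Phi=\hat V$ when there are no exact observations. The next two lemmas show that this remains nearly true under Condition A.

*Lemma 3.2.* For each $n$ there is a construction with independent Brownian motions $B,B'$ such that

$$V_n=A+n^{-1/2}B\circ\Lambda+\xi_n+\zeta_n,\qquad V_n^*=A+n^{-1/2}(B+B')\circ\Lambda+\xi_n^*+\zeta_n^*.\tag{4}$$

Here $\xi_n,\xi_n^*$ have Lipschitz constants $O_p(n^{-1/2})$, and $\zeta_n,\zeta_n^*$ are uniformly $o_p(h^2)$. In both samples, the empirical distribution function of the times is uniformly within $o_p(h)$ of the uniform distribution function.

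*Lemma 3.3.* There is a constant $c_0$ such that, for both samples and with probability tending to 1,

$$|c-F(v)|\le c_0h\quad\text{for all }v\in[h,1-h]\text{ and all subgradients } c\text{ of }\hat V\text{ at }v.\tag{5}$$

Moreover, $\sup|\hat V-\Phi|=o_p(h^2)$.

## 4. TWO EXTREMAL PROBLEMS

For $u_1,u_2\in L^2(\mathbb R)$, define

$$Y(s)=\frac{s^2}2+\int_0^su_1,\qquad Y^*(s)=Y(s)+\int_0^su_2,\qquad I=\frac12\int(u_1^2+u_2^2).$$

We call $I$ the *energy* of the pair $(Y,Y^*)$. The function $u_1$ represents sampling noise, and $u_2$ represents resampling noise. Let $\kappa=Y-\hat Y$, and let $\phi(\theta)$ and $\phi^*(\theta)$ be subgradients of $\hat Y$ and $\hat Y^*$ at $\theta$. Define

$$\beta=\sup\frac{\kappa(\theta)|\phi(\theta)-\theta|}{I},\qquad \beta^*=\sup\frac{\kappa(\theta)|\phi^*(\theta)-\phi(\theta)|}{I}.\tag{6}$$

The suprema are over all pairs with $I>0$, all $\theta$, and all subgradients.

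Both ratios are invariant under translation, reflection, and the scaling $u_i(s)\mapsto au_i(s/a)$, which multiplies numerator and denominator by $a^3$. Every subgradient lies between two limits of derivatives, and $\kappa$ is continuous. So the suprema are unchanged if we require $\hat Y$ and $\hat Y^*$ to be differentiable at $\theta$.

*Theorem 4.1.* We have $1/\beta=\min_{0<r\le1}\gamma(r)$, where

$$\gamma(r)=\frac{1+2r}{3}+\frac{5+4(1+3r^2)^{3/2}}{27r^2}.$$

This minimum lies in $(2.3100,\,2.3102)$. Furthermore,

$$\frac{416}{969}\le\beta^*\le\frac1{2.32}.$$

## 5. LARGE INCREMENTS AND THE BOUNDARY

Put $\ell=(\log n)/3$ and $e_n=n^{-1/3}\log n$. For $v\in[e_n,1-e_n]$, define

$$b=b(v)=\left\{\frac{\sigma^2(v)\ell}{nf(v)^2}\right\}^{1/3},\qquad Y_{n,v}(s)=\frac{V_n(v+bs)-V_n(v)-F(v)bs}{f(v)b^2}.\tag{7}$$

Define $Y_{n,v}^*$ from $V_n^*$ in the same way. Let $\mathcal G_n$ be a regular grid in $[e_n,1-e_n]$ with spacing $\min b$, which is of order $h$.

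*Lemma 5.1.* Fix $R$, and measure distances in the uniform norm on $[-R,R]$.

1. The largest distance, over $v\in\mathcal G_n$, from $(Y_{n,v},Y^*_{n,v})$ to the set of pairs with energy at most 1 tends to 0 in probability.
2. Fix a pair with energy less than 1 and a nondegenerate interval $J\subset(0,1)$. The smallest distance, over $v\in\mathcal G_n\cap J$, from $(Y_{n,v},Y^*_{n,v})$ to this pair tends to 0 in probability.

The NPMLE need not be consistent at the ends of the inspection range. For current status data, the weight compensates for this.

*Lemma 5.2.* If $\varepsilon_n=0$, then

$$\sup_{t\notin[e_n,1-e_n]}Q(t)\{|F_n(t)-F(t)|+|F_n^*(t)-F(t)|\}=o_p(\log n).$$

## 6. DISCUSSION

Under Condition A, the weight $K_n$ removes all dependence on $F$ and $g$ from the leading term of the maximal error. The bootstrap produces a universal constant too, but the wrong one. In the settings of Theorem 2.1, the critical value $.145\log n$ gives asymptotic coverage 1 with no resampling.

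The discrepancy is less than 1% of a logarithmic term. Lower-order terms may dominate it at any practical sample size, and we make no finite-sample claim. We have only bracketed $\beta^*$, and we have not treated the boundary when $\varepsilon_n>0$. Nor have we shown that the band becomes valid once $\varepsilon_n/h^2\to\infty$.

## APPENDIX: PROOFS

We write $\lesssim$ for inequality up to a constant depending only on $F$ and $g$.

### Proof of Lemma 3.1

Let $p_k=x_k-x_{k-1}$ and $p_{N+1}=1-x_N$. Define

$$Q_k=n-\sum_{i>k}\frac{M_i1_{[\Delta_{(i)}=3]}}{x_i}-\sum_{i\le k}\frac{M_i1_{[\Delta_{(i)}=2]}}{1-x_i}.$$

The derivative of the log-likelihood in $p_k$ is $n-Q_{k-1}+M_k1_{[\Delta_{(k)}=1]}/p_k$, with the last term absent when $k=N+1$. By the Kuhn–Tucker conditions, it is at most $n$, with equality if $p_k>0$. Hence

$$Q_k\ge0,\qquad Q_{k-1}p_k=M_k1_{[\Delta_{(k)}=1]},\qquad Q_Np_{N+1}=0.$$

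The increment of $x_k(1-x_k)Q_k$ is therefore

$$x_k(1-x_k)(Q_k-Q_{k-1})+(1-x_k-x_{k-1})p_kQ_{k-1}=M_k(y_k-x_k).$$

Summation gives (2), from which (3) and the assertions about $\Phi$ follow. The identity $nK_n=Q-Q_0$ is immediate.

Since $F(0)>0$, only $O_p(1)$ subjects have a smaller $C_i$ than the first left-censored subject. With probability tending to 1, none of them is observed exactly. On that event, let $k$ index the first left-censored time. All earlier times are right-censored, so $x_1=\cdots=x_{k-1}=0<x_k$. Thus $Q_{k-1}=0$ and $Q_0=k-1=O_p(1)$.

### Proof of Lemma 3.2

Let $\delta_i=1_{[X_i\le C_i]}$ and $A_0(t)=t-A(t)$. Set $U_i=A(C_i)$ if $\delta_i=1$, and $U_i=A(1)+A_0(C_i)$ otherwise. The $U_i$ are independent and uniform. If $E_n$ is their empirical distribution function, that of the resample can be represented as $E_n'\circ E_n$, with $E_n'$ an independent copy of $E_n$. This representation is used by Csörgő, Horváth, and Kokoszka (2000).

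Komlós, Major, and Tusnády (1975) couple the uniform empirical process to a Brownian bridge with uniform error $O_p(n^{-1/2}\log n)$. Combining this with Lévy's modulus of continuity, we obtain independent Brownian motions $Z,Z'$ such that

$$E_n(x)-x=n^{-1/2}\{Z(x)-xZ(1)\},\qquad E_n'(E_n(x))-E_n(x)=n^{-1/2}\{Z'(x)-xZ'(1)\},\tag{A.1}$$

up to uniform errors $O_p(n^{-3/4}\sqrt{\log n})=o_p(h^2)$.

Let $G_n$ be the empirical distribution function of the $C_i$, and let $A_n(t)=n^{-1}\sum\delta_i1_{[C_i\le t]}$. Taylor expansion gives

$$A_n-A\circ G_n=(1-F)(A_n-A)-F(G_n-A_n-A_0)+O_p(1/n).$$

Put $Z_1=Z\circ A$ and $Z_0=Z(A(1)+A_0)-Z(A(1))$. These processes are independent, and

$$(1-F(t))Z_1(t)-F(t)Z_0(t)=\int_0^t(1-F)\,dZ_1-\int_0^tF\,dZ_0-\int_0^t(Z_0+Z_1)f.$$

The first two terms form a Gaussian process with independent increments and variance $\Lambda$, which we write as $B\circ\Lambda$. The last term, and the terms involving $Z(1)$, have Lipschitz constants $O_p(1)$. Replacing the argument $t$ by $G_n(t)$ in the resulting approximation costs $O_p(n^{-3/4}\sqrt{\log n})$. Thus $A_n(t)$ equals the first expression in (4), evaluated at $G_n(t)$. The resample is treated identically, with $Z+Z'$ in place of $Z$.

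It remains to pass to the observed times. Each $W_i$ is within $O(\varepsilon_n)$ of $C_i$. By (A.1), the empirical distribution function of the $W_i$ is therefore $G_n+o_p(h^2)$. Also, $y_k$ differs from the corresponding $\delta_i$ only at exact observations, whose proportion is $O_p(\varepsilon_n)$. Since $V_n$ is 1-Lipschitz, $V_n\circ G_n=A_n+o_p(h^2)$.

The same holds for the resample. In both samples, successive values of the empirical distribution function differ by $O_p(\log n/n)$. Hence (4) extends to all of $[0,1]$.

### Proof of Lemma 3.3

By (4) and Lévy's modulus, with probability tending to 1, the chord slopes of $V$ and $A$ differ by $\lesssim h$ over every interval of length at least $h$.

A line of slope $c$ supporting $\hat V$ at $v$ touches $V$ at some $u\le v$. So $c$ is at most the chord slope of $V$ over $[u,v+h]$, and $c-F(v)\lesssim h$. The symmetric argument completes the proof of (5).

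Next fix $R$. The number of exact observations in a time interval of length $3Rh$ is binomial with mean $O(nh\varepsilon_n)=o(\log n)$. Chernoff's bound and a union bound over $O(1/h)$ intervals show that the largest such count is $o_p(\log n)$. Conditioning on the data gives the same conclusion for the resample.

Let $D=\hat V-\Phi$, so that $0\le D\le V-\Phi$ and $D(0)=D(1)=0$. Suppose that $D$ has maximum $D_0\ge\eta h^2$ at $v$, where $\eta>0$ is fixed. Let $L$ be a line supporting $\hat V$ at $v$, and put $E=\Phi+D_0-L$. Then $E$ is convex and nonnegative, $E(v)=0$, and

$$L\le\hat V\le L+E,\qquad V-\Phi\ge D\ge D_0-E.\tag{A.2}$$

Consider the part of $[v-Rh,v+Rh]\cap[0,1]$ on which $E\le D_0/2$. By (3), the total change in the slope of $E$ on this interval is at most $o_p(\log n)/(n\eta h^2)=o_p(h)$. Thus $E=o_p(h^2)$ there. By continuity, this interval must be all of $[v-Rh,v+Rh]\cap[0,1]$.

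Now (A.2) shows that $D>0$ on this set, so the set contains neither 0 nor 1. It also shows that the slope of $\hat V$ changes by $o_p(h)$ over $[v-Rh/2,v+Rh/2]$. For $R$ large this contradicts (5). Hence $P(D_0\ge\eta h^2)\to0$.

### Proof of Theorem 4.1

Since $Y(s)/|s|\to\infty$, the components of $\{\kappa>0\}$ are bounded, and $\hat Y$ is affine on each of them. The same holds for $Y^*$. We use the following consequence of integration by parts. If $\psi\ge0$ is nonincreasing with bounded support in $[a,\infty)$, then

$$\int_a^sy\ge-z\ \text{ for all }s\ge a\quad\Longrightarrow\quad\int_a^\infty\psi y\ge-z\psi(a).\tag{A.3}$$

*The Value of $\beta$.* By invariance, take $\theta=0$, $\phi(0)=1$, and $k=\kappa(0)=r^2/2$ with $r>0$. Let $-a'$ be the left end of the component containing 0. Then $\int_{-a'}^0u_1=k+a'+a'^2/2$, and so

$$\frac12\int_{-\infty}^0u_1^2\ge\min_{a'>0}\frac{(k+a'+a'^2/2)^2}{2a'}=2a(1+a)^2,$$

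where $a=\{(1+3r^2)^{1/2}-1\}/3$ solves $k=a+3a^2/2$.

Suppose that $r\le1$. Because $Y(s)\ge s-k$, we may apply (A.3) with $y=u_1+s-1$, $z=k$, and $\psi=(1-\max(s,r))_+$. This gives $\int_0^\infty\psi u_1\ge\int_0^\infty\psi^2$, and hence

$$\frac12\int_0^\infty u_1^2\ge\frac12\int_0^\infty\psi^2=\frac{(1-r)^2(1+2r)}6.$$

Adding the two bounds yields $I/k\ge\gamma(r)$. Equality holds when $u_2=0$ and $u_1$ equals $2(1+a)$ on $(-a,0)$, $\psi$ on $(0,\infty)$, and 0 elsewhere. For this choice, $\phi=1$ on $(-a,1)$ and $\kappa(0)=k$.

If $r>1$, then the first bound alone gives $I/k\ge4(1+a)^2/(2+3a)$. This increases with $a$ and equals $\gamma(1)$ when $r=1$. The formula for $\beta$ follows.

The function $\gamma$ is convex in $\log r$, because $(1+3r^2)^{3/2}/r^2=(r^{-4/3}+3r^{2/3})^{3/2}$. To six decimals, its values at $.815$, $.82$, and $.825$ are $2.310169$, $2.310124$, and $2.310197$. Convexity places the minimum in $(2.3100,2.3102)$.

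*The Lower Bound for $\beta^*$.* Take the following functions, which vanish elsewhere.

| Interval | $(-3/2,-1)$ | $(-1,0)$ | $(0,1)$ | $(1,9/2)$ |
|---|---|---|---|---|
| $u_1$ | $-3/2-s$ | $11/2$ | $-17/2$ | $(9/2-s)/2$ |
| $u_2$ | $0$ | $6$ | $6$ | $(9/2-s)/2$ |

For both $Y$ and $Y^*$, the minorant replaces the graph over $[-1,1]$ by its chord and changes nothing else. Thus $\phi(0)=-3/2$, $\phi^*(0)=9/2$, and $\kappa(0)=13/2$. Since $I=2907/32$, the ratio in (6) is $416/969$.

*The Upper Bound for $\beta^*$.* Let $k=\kappa(\theta)>0$, $c=\phi(\theta)$, and $c+d=\phi^*(\theta)$. By reflection, we may assume $d>0$. We must show that $I\ge2.32kd$.

Let $L$ and $L^*$ be the corresponding supporting lines at $\theta$, and let $(s_-,s_+)$ be the component of $\{\kappa>0\}$ containing $\theta$. The line $L^*$ touches $Y^*$ at some $s_*\le\theta$. Translate and rescale so that $\max(s_-,s_*)=-1$ and $s_+=1$. Then $-1\le\theta<1$. Put

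$$j=\kappa(-1)/2\ge0,\qquad z=Y^*(1)-L^*(1)\ge0,\qquad x=1.16d.$$

We bound three disjoint parts of the energy.

First,

$$\int_{s_*}^1u_2=d(1-s_*)+z+(Y-L)(s_*).$$

If $s_*=-1$, the last term is $2j$. If $s_*<-1$, it is nonnegative and $j=0$. In either case, the Cauchy–Schwarz inequality gives

$$\frac12\int_{-\infty}^1u_2^2\ge(d+j)^2+dz.\tag{A.4}$$

Second, let $0\le w\le2d$ and $\psi=(1+w-s)_+$. Since $Y^*\ge L^*$, (A.3) applies on $[1,\infty)$ with $y=u_1+u_2+s-c-d$. Using $\frac12(u_1^2+u_2^2)\ge\frac12\psi(u_1+u_2)-\frac14\psi^2$, we obtain

$$\frac12\int_1^\infty(u_1^2+u_2^2)\ge\frac{(c+d-1)w^2}4-\frac{w^3}6-dz.\tag{A.5}$$

Third, $u_1=c-s+\kappa'$ on $(s_-,1)$, and $\kappa$ vanishes at both ends of this interval. Two integrations by parts give

$$\begin{aligned}\frac12\int_{s_-}^1u_1^2&=\int_{s_-}^1\left\{\tfrac12(c-s)^2+\tfrac12\kappa'^2+\kappa\right\}\\&\ge\int_{-1}^1\left\{\tfrac12(c-s)^2+\tfrac12\kappa'^2+\kappa\right\}=c^2+2j+\frac12\int_{-1}^1(\kappa'-s)^2.\end{aligned}\tag{A.6}$$

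The integrals of $\kappa'-s$ over $(-1,\theta)$ and $(\theta,1)$ are $k-2j+(1-\theta^2)/2$ and $-k-(1-\theta^2)/2$. Let $\chi$ equal $x(1-\theta)-j$ on the first interval and $-x(1+\theta)-j$ on the second. Integrating $\frac12(\kappa'-s)^2\ge\chi(\kappa'-s)-\frac12\chi^2$ yields

$$\frac12\int_{-1}^1(\kappa'-s)^2\ge2xk-(x^2-x)(1-\theta^2)-2xj(1-\theta)+j^2.\tag{A.7}$$

Combine (A.4)–(A.7), and use $c^2+cw^2/4\ge-w^4/64$. With $\rho=(d-1)w^2/4-w^3/6-w^4/64$, the result is

$$I-2.32kd\ge\Psi\equiv d^2+\rho-(x^2-x)(1-\theta^2)+2j(d+1-x+x\theta)+2j^2.$$

It remains to choose $w$ so that $\Psi\ge0$.

If $x\le2$, take $w=0$. Since $x^2-x\le x^2/2$ and $d+1-x+x\theta\ge d-3x/2$, we have

$$\Psi\ge.3272d^2-1.48dj+2j^2\ge0.$$

The last inequality holds because $1.48^2<8(.3272)$.

If $x>2$, take the $w>0$ satisfying $d=1+w+w^2/8$. Then $2/3<w<d$ and $\rho=w^3/12+w^4/64$. Minimizing over all real $\theta$ gives

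$$\Psi\ge\rho-.3456d^2+1.16d+2j(1-.16d)+\frac{x-2}{x-1}j^2.$$

The sum of the last two terms is nonnegative when $d\le6.25$. When $d>6.25$, we have $(x-2)/(x-1)>.8$. In both cases the sum is at least $-1.25(1-.16d)^2$. Substituting for $d$ and $\rho$ gives

$$1000\Psi\ge9.725w^4-\tfrac{166}{15}w^3-277w^2+804.8w-67.6.$$

Because $w>2/3$, it follows that

$$1000\Psi/w\ge9.725w^3-11.07w^2-277w+703.4\ge9.725(w-3.5)^2(w+5.86)\ge0.$$

The middle inequality holds coefficient by coefficient. This completes the proof.

### Proof of Lemma 5.1

By (4) and (7), uniformly in $v\in\mathcal G_n$ and $|s|\le R$,

$$Y_{n,v}(s)=\frac{s^2}2+\ell^{-1/2}B_v(\tau_v(s))+o_p(1),$$

$$Y^*_{n,v}(s)=Y_{n,v}(s)+\ell^{-1/2}B_v'(\tau_v(s))+o_p(1).$$

Here $B_v,B_v'$ are independent two-sided Brownian motions, and

$$\tau_v(s)=\frac{\Lambda(v+bs)-\Lambda(v)}{\sigma^2(v)b}\to s$$

uniformly. Pairs with energy at most 1 are equicontinuous on compact sets. So it suffices to prove both assertions without the time change, on $[-R-1,R+1]$.

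By Schilder's theorem (Dembo and Zeitouni 1998, thm. 5.2.3), $\ell^{-1/2}(B_v,B_v')$ satisfies the large-deviation principle in the uniform norm, with speed $\ell$ and good rate function $I$. The probability that it lies at least a fixed positive distance from $\{I\le1\}$ is therefore eventually at most $e^{-(1+\eta)\ell}$, for some $\eta>0$. The grid has $O(e^\ell)$ points, which proves part 1.

A fixed neighborhood of a pair with $I<1$ eventually has probability at least $e^{-(1-\eta)\ell}$, for some $\eta>0$. The set $\mathcal G_n\cap J$ contains $e^{(1-o(1))\ell}$ points with disjoint windows, and the corresponding increments are independent. This proves part 2.

### Proof of Lemma 5.2

Now $\Phi=\hat V$, so each NPMLE is the isotonic regression of the indicators $\delta_i$. We treat $t<e_n$. The right boundary is handled in the same way, using $F(1)<1$ and $Q_N=O_p(1)$.

Put $\lambda=(\log\log n)^2$. Consider the intersections with $[0,1]$ of the intervals

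$$[0,2^j/n]\quad\text{and}\quad[(i-2^j)n^{-1/3},(i+2^j)n^{-1/3}],$$

for integers $j\ge0$ and $0\le i\le\log n+1$. There are $O(\log^2n)$ such sets $T$.

For each $T$, apply Bernstein's inequality to the number of observations in $T$, and then the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. Repeat this for the resample, given the data. Except with probability $O(e^{-c_1\lambda})$, where $c_1>0$, the following holds in both samples: the number of observations of either type in any subinterval of $T$ is within $\lambda\sqrt{n|T|}$ of its unconditional expectation. With probability tending to 1, this holds for all $T$. We work on that event.

Let $t_0=\lambda^3/n\le t<e_n$, and put $\omega=\min(t,n^{-1/3})$. An interval of length $y$ whose closure contains $t$ lies in some $T$ with $|T|\lesssim\max(y,\omega)$. Its counts therefore have error $\lesssim\lambda\sqrt{n\max(y,\omega)}$.

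Each estimator at $t$ is at most the average of the indicators over some interval starting at or before $t$ and ending at $t+\omega$. It is at least their average over some interval starting at $t-\omega$ and ending at or after $t$. Since $n\omega\ge\lambda^3$ and $\omega\le(n\omega)^{-1/2}$,

$$|F_n(t)-F(t)|+|F_n^*(t)-F(t)|\lesssim\lambda/\sqrt{n\omega}=o(1).\tag{A.8}$$

In particular, $F_n(t)\{1-F_n(t)\}$ is bounded away from 0. By (2), $F_n(t)\{1-F_n(t)\}Q(t)$ is the sum of $\delta_i-F_n(t)$ over some interval $[t-y,t]$ with $y\le t$. For positive constants $c_2,c_3$, this sum is at most

$$-c_2ny^2+c_3\lambda y\sqrt{n/\omega}+c_3\lambda\sqrt{n\max(y,\omega)}.$$

If $y\le\omega$, this is $\lesssim\lambda\sqrt{n\omega}$. Otherwise $\omega=n^{-1/3}$, and maximizing over $y$ gives a bound $\lesssim\lambda^2\sqrt{n\omega}$. Together with (A.8), this bounds the product in the lemma by $O(\lambda^3)$.

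Finally, let $t<t_0$. The number $m$ of observations up to $t_0$ is $O(\lambda^3)$. Consider one of them with $\delta_i=1$. Either its block in the isotonic regression ends by $t_0$, so that $F_n(C_i)\ge1/m$, or $F_n(C_i)=F_n(t_0)$, which is bounded away from 0. Hence

$$Q(t)\le Q_0+\sum_{C_i\le t_0,\ \delta_i=1}\frac1{F_n(C_i)}=O_p(\lambda^6)=o_p(\log n).$$

### Proof of Theorem 2.1

By Lemma 3.1, replacing $nK_n$ by $Q$ changes both statistics by $O_p(1)$. By Lemma 5.2, we need consider only $t\in[e_n,1-e_n]$.

Every subsequence has a further subsequence along which the conclusions of Lemmas 3.2, 3.3, and 5.1 hold almost surely. Here we include all integers $R$, and any one prescribed pair in part 2 of Lemma 5.1. We argue pathwise along such a subsequence.

Let $v=v(n)\in\mathcal G_n$, and suppose that $(Y_{n,v},Y^*_{n,v})$ converges locally uniformly to a pair $(Y,Y^*)$ of finite energy. We first show that $\hat Y_{n,v}\to\hat Y$.

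By (5), on compact sets the subgradients of $\hat Y_{n,v}$ at $s$ eventually lie within a fixed constant of $s$. The affine pieces near 0 thus have bounded length, so $\hat Y_{n,v}$ touches $Y_{n,v}$ at a bounded distance from 0. The minorants are therefore relatively compact for locally uniform convergence. Any limit is a convex minorant of $Y$, and it is affine on each interval where it lies strictly below $Y$. These intervals are bounded, by the slope bound. The limit must therefore be $\hat Y$. Similarly, $\hat Y^*_{n,v}\to\hat Y^*$.

By Lemma 3.3, the functions $\Phi_n$ and $\Phi_n^*$, under the same rescalings as $V_n$ and $V_n^*$, also converge to $\hat Y$ and $\hat Y^*$.

Let $t=t(n)$ satisfy $(t-v)/b\to\theta$. By Lemma 3.2, the abscissas corresponding to $t$ in the two diagrams are $t+o(h)$. When convex functions converge, their subgradients at convergent points accumulate only at subgradients of the limit (Rockafellar 1970, thm. 24.5). Along a further subsequence, therefore,

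$$\frac{F_n(t)-F(t)}{f(v)b}\to\phi(\theta)-\theta,\qquad\frac{F_n^*(t)-F_n(t)}{f(v)b}\to\phi^*(\theta)-\phi(\theta).$$

Equation (2) gives $\sigma^2(v)Q(t)/\{nf(v)b^2\}\to\kappa(\theta)$. Since $nf(v)^2b^3/\sigma^2(v)=\ell$, we conclude that

$$\begin{aligned}Q(t)|F_n(t)-F(t)|/\ell&\to\kappa(\theta)|\phi(\theta)-\theta|,\\ Q(t)|F^*_n(t)-F_n(t)|/\ell&\to\kappa(\theta)|\phi^*(\theta)-\phi(\theta)|.\end{aligned}\tag{A.9}$$

For the upper bounds, choose $t$ to nearly maximize either statistic, and let $v$ be the nearest grid point. Part 1 of Lemma 5.1, compactness, and a diagonal argument give a limiting pair with $I\le1$. By (6) and (A.9), $\limsup S_n/\ell\le\beta$ and $\limsup S_n^*/\ell\le\beta^*$.

For either lower bound, use scaling to choose a pair with $I<1$, and a point $\theta$ of differentiability of both minorants, for which the relevant product in (A.9) is arbitrarily close to $\beta$ or $\beta^*$. Part 2 of Lemma 5.1 provides grid points $v$, in a compact interval interior to $J\cap(0,1)$, along which this pair is the limit. Apply (A.9) with $t=v+b\theta$.

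Thus $S_n/\ell\to\beta$ and $S_n^*/\ell\to\beta^*$ in probability. The numerical bounds come from Theorem 4.1.

### Proof of Corollary 2.1

Fix $\eta>0$. The expected fraction of bootstrap replications with $|S_n^*/\ell-\beta^*|>\eta$ tends to 0. By Markov's inequality, $q_n/\ell\to\beta^*$ in probability. The same argument applies to the exact conditional quantile. Theorem 4.1 gives

$$.991<\frac{416}{969}(2.31)<\frac{\beta^*}{\beta}<\frac{2.3102}{2.32}<.996.$$

All three assertions now follow from $S_n/\ell\to\beta$.
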